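# Beyond Composition: Full Conformal Prediction from Two Private Training Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full conformal prediction retrains a model for every candidate test point. Under differential privacy (DP) this appears prohibitive, and existing full-data methods instead accept a coverage gap or assume stability. We show that two training runs suffice. For DP-SGD, and any other adaptive sequence of Gaussian noisy sums, we construct one private release from which anyone can sample the model retrained with any added point, up to an explicit error. It gives finite-sample coverage $1-\alpha$ for all exchangeable data, with no assumption on the model or loss. We also determine the privacy price of retraining. For full-batch learners with Gaussian DP parameter $\mu\to0$, any error $o(\mu)$ requires parameter $(\sqrt2-o(1))\mu$ in the worst case, while $(\sqrt2+o(1))\mu$ already achieves error $e^{-1/(10\mu)}$. DP alone does not permit this: for some tasks, no accurate learner has a private release that substantially improves on ignoring the added point. On finite record spaces, that obstruction can be removed at polynomial sample cost.

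## 1 Introduction

Conformal prediction (CP) attaches a coverage guarantee to a fitted model, and differential privacy (DP) limits what the model reveals about its training records. CP usually obtains its guarantee by holding data out or, in full CP, by retraining for every candidate test point (Vovk et al., 2005). The second option seems closed to a private analyst. There may be infinitely many candidates, and the composition theorem charges for every run.

Cho and Awan (2026) set retraining aside for this reason. They train once, calibrate on the same data, and compare the result with an oracle that also trains on the test point. Under $f$-DP, oracle coverage $1-\alpha$ becomes the smaller coverage $f(\alpha)$, and they show that this comparison is sharp. They recover the nominal level under stability, Lipschitz and anti-concentration assumptions. The oracle itself needs none of these assumptions, which raises a question:

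> *Can the oracle be implemented privately, for all test points at once, and at what privacy cost?*

We show that it can, using two ideas. First, publishing part of the Gaussian training noise lets anyone compute, without the data, a weight that converts a run on the observed data into a run on the augmented data. Second, a suitable random choice between two independent runs realizes this weight almost exactly. Different candidates choose different runs, but all of them share the same two.

### 1.1 Related Literature and Our Contributions

Private CP began with data splitting (Angelopoulos et al., 2022; Romanus and Molinari, 2025). The closest works are the full-data methods of Cho and Awan (2026) and Wu et al. (2026). Both treat the augmented-data oracle as an infeasible benchmark. Without privacy, full CP has been accelerated through stability bounds (Ndiaye, 2022) and add-one-in importance sampling from a posterior (Fong and Holmes, 2021).

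Our construction has several antecedents. Ullah et al. (2021) couple noisy SGD on adjacent datasets for unlearning, but return to the data when the coupling fails. Feldman and Talwar (2021) simulate local randomizers by rejection sampling. Our selection rule is the implementation theorem for reduced-form auctions (Border, 1991; Hart and Reny, 2015), and a similar selection problem arises in speculative decoding (Sun et al., 2023). Pan-private algorithms maintain a private state under arbitrarily many insertions (Dwork et al., 2010), which can be exponentially costly (Cheu and Ullman, 2021). Full CP needs only one insertion.

Our contributions are as follows.

- **Methodological.** We give a private implementation of full CP for DP-SGD. It has nominal finite-sample coverage in any dimension, for any loss and any number of steps. Additional test points and labels cost no privacy.
- **Theoretical.** We prove matching bounds on the price of retraining for full-batch Gaussian learners, including the sharp constant $\sqrt2$. We show that no such result holds for general DP learners, even if the learner may be redesigned, and we give a general construction for records of finite length.

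Section 2 gives background. Section 3 presents the procedure and its privacy guarantee. Section 4 develops coverage and optimality, and Section 5 concludes. Proofs are in the Supplement.

## 2 Background and Motivation

### 2.1 Differential Privacy

All spaces are standard Borel. A dataset is a finite multiset of records in $\mathcal Z$, so every learner is permutation invariant. We write $D+z$ for $D$ with the record $z$ added, and call these two datasets adjacent.

A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(D)\in E)\le e^\varepsilon\mathbb P(M(D')\in E)+\delta$ for all adjacent $D,D'$ and events $E$. The tradeoff function of two laws gives the least Type II error at Type I error $\alpha$. A mechanism is $f$-DP if this function is at least $f$ for all adjacent datasets, and $\mu$-GDP if one can take $f(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

We use three facts from Dong et al. (2022). Post-processing preserves privacy. Squared GDP parameters add under adaptive composition. A $\mu$-GDP mechanism is $r\mu$-GDP for datasets that differ by $r$ records.

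**Definition 1 (Noisy-sum learner).** Fix rates $q_t\in(0,1]$, noise scales $\sigma_t>0$, and measurable vector-valued maps $g_t$ with $\|g_t\|_2\le1$, for $t=1,\dots,T$. The learner outputs $O=(O_1,\dots,O_T)$, where
$$
O_t=\sum_i b_{it}\,g_t(Z_i;O_{<t})+\sigma_tG_t,
$$
and the $b_{it}\sim\mathrm{Bernoulli}(q_t)$ and $G_t\sim N(0,I)$ are independent. It is *full-batch of level $\mu$* if every $q_t=1$ and $\sum_t\sigma_t^{-2}=\mu^2$, in which case it is $\mu$-GDP.

DP-SGD (Abadi et al., 2016) is the case where $g_t$ is a rescaled clipped gradient. The fitted model is a function of $O$.

### 2.2 Conformal Prediction

Let $Z_i=(X_i,Y_i)$ and $D_n=\{Z_1,\dots,Z_n\}$. Suppose the output of $M$ determines a model $\theta$ and a threshold $\hat q$ for a score $s$. The full conformal set is
$$
\mathcal C_{\rm full}(x)=\{y:\ s(x,y;\theta)\le\hat q\ \text{ for the output of }M(D_n+(x,y))\}.
$$
Its coverage and expected size depend only on the marginal law of each retrained output. We are therefore free to couple the runs for different candidates.

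**Definition 2 (Retraining release).** A retraining release for $M$ with error $\gamma$ is a mechanism $R$, together with a randomized map $U$ that has no access to the data, such that
$$
\mathrm{TV}\big(U(R(D),z),\,M(D+z)\big)\le\gamma\qquad\text{for all }D\text{ and }z.
$$

The choice $R=M$, with $U$ ignoring $z$, is the approach of Cho and Awan (2026). For a $\mu$-GDP learner it has error at most $2\Phi(\mu/2)-1$, which is of order $\mu$.

### 2.3 Intuition on why two runs suffice

Let $W$ be the likelihood ratio of $M(D+z)$ to $M(D)$, and let $W_1,W_2$ be its values on two independent runs on $D$. Suppose for the moment that $|W_1-W_2|\le1$, and select the first run with probability $(1+W_1-W_2)/2$. Since $\mathbb EW_2=1$, the first run is selected with conditional probability $W_1/2$, and likewise for the second. The selected run therefore has exactly the law of $M(D+z)$.

Two obstacles remain. The likelihood ratio depends on the private data, and it is unbounded. The next section addresses both.

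## 3 Retraining Framework and Privacy Guarantee

### 3.1 Overall Procedure

Fix a noisy-sum learner $M$, a number of runs $K\ge2$, and a fraction $\kappa\in(0,1)$ of the noise variance to be published. Put $\tau_t=\sqrt\kappa\,\sigma_t$.

**Algorithm 1 (Private retraining).**

*Release, computed once from $D$.* In each of $K$ independent runs, for $t=1,\dots,T$, draw $\xi_t\sim N(0,I)$ and set
$$
S_t=\sum_i b_{it}\,g_t(Z_i;O_{<t})+\sqrt{1-\kappa}\,\sigma_tG_t,\qquad O_t=S_t+\tau_t\xi_t .
$$
Publish $(O_t,\xi_t)_{t\le T}$ for every run.

*Retraining at $z$, computed without the data.*

1. For each run, write $g_t=g_t(z;O_{<t})$, take independent $\xi_t'\sim N(0,1)$, and compute
$$
A_t=\langle\xi_t,g_t\rangle+\sqrt{1-\|g_t\|_2^2}\;\xi_t',\qquad
W=\prod_{t=1}^T\Big\{1-q_t+q_t\,e^{A_t/\tau_t-1/(2\tau_t^2)}\Big\}.
$$
2. Apply the rule of Proposition 1 to the weights $W_1,\dots,W_K$ to obtain an index $J(z)$.
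3. Return the transcript $O^{J(z)}$ of the selected run.

The auxiliary randomness in steps 1 and 2 may be drawn once and reused for every $z$. Each run has the law of the unmodified learner $M(D)$.

**Lemma 1 (Public weights).** For every $D$ and $z$, the variables $A_1,\dots,A_T$ are i.i.d. $N(0,1)$. Moreover, $\mathbb E[W\varphi(O)]=\mathbb E\varphi(M(D+z))$ for every bounded measurable $\varphi$.

### 3.2 Selecting a Run

By Lemma 1, the law of $W$ is known in advance. It is the law, under the null, of the likelihood ratio for testing
$$
\bigotimes_t N(0,1)\qquad\text{against}\qquad\bigotimes_t\big\{(1-q_t)N(0,1)+q_tN(1/\tau_t,1)\big\}.
$$
Let $f_{\rm pub}$ be the tradeoff function of this pair, which is the usual pair for privacy accounting at noise scales $\tau_t$. Define
$$
c_K=\sup_{0\le\alpha<1}\frac{(1-\alpha)^K}{f_{\rm pub}(\alpha)}\ \ge1,\qquad B=\mathbb EW^{-2}\in[1,\infty).
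$$

**Proposition 1.** Let $K\ge2$.

**(i) Size of the constant.** The constant $c_K$ is finite, and
$$
1-\frac1{c_K}\le B^2\,\mathbb E\Big(W-\frac{K}{1+2\log B}\Big)_+ .
$$

**(ii) Selection rule.** There is a randomized rule $J=J(W_1,\dots,W_K)$, determined by $K$ and the law of $W$, such that $\mathbb P(J=k\mid\text{run }k,W_k)\le c_KW_k/K$.

The single-run coverage gap compares a tradeoff function with $1-\alpha$. Here the comparison is with $(1-\alpha)^K$, which lies below $f_{\rm pub}$ outside a far tail when privacy is strong.

### 3.3 Privacy Analysis

**Theorem 1 (Overall privacy guarantee).** The release of Algorithm 1 has the privacy guarantee of the adaptive composition of $KT$ Poisson-subsampled Gaussian mechanisms with sensitivity one, rates $q_t$ and noise scales $\sqrt{1-\kappa}\,\sigma_t$. If $M$ is full-batch of level $\mu$, the release is $\mu\sqrt{K/(1-\kappa)}$-GDP.

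Every retrained model is a post-processing of this release.

## 4 Coverage Analysis

### 4.1 A Universal Guarantee for Noisy-Sum Learners

**Theorem 2 (Retraining from $K$ runs).** For every noisy-sum learner $M$, dataset $D$, record $z$ and event $E$,
$$
\mathbb P\big(O^{J(z)}\in E\big)\le c_K\,\mathbb P\big(M(D+z)\in E\big).
$$
In particular, Algorithm 1 is a retraining release with error $1-1/c_K$.

For CP, we apply Theorem 2 to training and calibration together. Take scores in a known bounded interval, which a monotone transformation always achieves. After training, run $N$ steps of the right-endpoint search of Cho and Awan (2026). Each step counts the scores at or below the current midpoint and adds $N(0,\sigma_c^2)$ noise. The midpoint replaces the right endpoint if the noisy count is at least
$$
(1-\alpha_0)(n+1)+\sigma_c\Phi^{-1}(1-\beta/N),
$$
and replaces the left endpoint otherwise. The threshold $\hat q$ is the final right endpoint. Here $n$, $\alpha_0>0$ and $\beta>0$ are public constants.

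Counts are sums, so the whole pipeline is a noisy-sum learner. Let $(\theta_k,\hat q_k)$ be the result of run $k$ on $D_n$, and define
$$
\widehat{\mathcal C}(x)=\big\{y:\ s(x,y;\theta_{J(x,y)})\le\hat q_{J(x,y)}\big\}.
$$

**Corollary 1 (Private full CP).** Choose $\alpha_0+\beta=\alpha/c_K$. If $Z_1,\dots,Z_{n+1}$ are exchangeable, then
$$
\mathbb P\big(Y_{n+1}\in\widehat{\mathcal C}(X_{n+1})\big)\ge1-\alpha .
$$
For every fixed $D_n$ and $x$, and every $\sigma$-finite size measure $|\cdot|$, we also have $\mathbb E|\widehat{\mathcal C}(x)|\le c_K\,\mathbb E|\mathcal C_{\rm full}(x)|$.

The corollary holds with $K=2$ at every privacy level. The weights are needed only for candidates on which the runs disagree.

For example, take a full-batch pipeline of level $\mu=0.25$ with oracle coverage $0.9$. The single-run guarantee is $\Phi(\Phi^{-1}(0.9)-\mu)\approx0.849$. With $K=2$ and $\kappa=1/2$, the release is $0.5$-GDP and $c_2=\sup_h\Phi(h)^2/\Phi(h-\sqrt2\mu)\approx1.005$. The guarantee is then $0.899$ before any adjustment of the level.

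### 4.2 The Price of Retraining

We now ask whether some other release could be cheaper. Define
$$
\pi(\mu,\gamma)=\sup_M\ \inf\{\mu'/\mu:\ M\text{ has a }\mu'\text{-GDP retraining release with error }\gamma\},
$$
where $M$ ranges over full-batch noisy-sum learners of level $\mu$. The releases are arbitrary and need not consist of training runs. For $G\sim N(0,1)$, write
$$
\delta_\nu(L)=\mathbb E\big(e^{\nu G-\nu^2/2}-L\big)_+=\sup_h\{\Phi(\nu-h)-L\,\Phi(-h)\}.
$$

**Theorem 3.** Let $K\ge2$ be an integer and $\kappa\in(0,1)$.

**(i) Upper bound.** Put $\nu=\mu/\sqrt\kappa$. If $\gamma\ge e^{6\nu^2}\delta_\nu\big(K/(1+6\nu^2)\big)$, then $\pi(\mu,\gamma)\le\sqrt{K/(1-\kappa)}$.

**(ii) Lower bound.** If $\gamma<\delta_{\mu\sqrt\kappa}(K-1)$, then $\pi(\mu,\gamma)\ge\sqrt{K(1-\kappa)}$.

**Corollary 2 (Sharp price).**

**(i)** If $\gamma\le e^{-5/2}$ and $10\mu^2\log(1/\gamma)<1$, then $\pi(\mu,\gamma)^2\le2/\{1-10\mu^2\log(1/\gamma)\}$.

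**(ii)** If $\mu\to0$, $\gamma/\mu\to0$ and $\mu^2\log(1/\gamma)\to0$, then $\pi(\mu,\gamma)\to\sqrt2$.

**(iii)** If $\mu$ is fixed and $\gamma\to0$, then $\log\pi(\mu,\gamma)\sim\mu\sqrt{\log(1/\gamma)/2}$.

Thus any improvement in order over the single-run error costs a second run, and that run already reduces the error to $e^{-1/(10\mu)}$. Part (iii) shows that exact retraining has no finite GDP price in general, so some error in Theorem 2 is unavoidable.

**Remark 1 (Proof sketch and insight).** The lower bound uses two steps. The first forces at least $K$ candidates to receive different transcripts with positive probability. The second asks an unrelated query for each transcript. An accurate release must then answer $K$ unrelated queries, however it correlates its noise.

### 4.3 Beyond Noisy Sums

The single-run bound holds for every DP mechanism, whereas Theorem 2 uses additive structure. The next result shows that some structure is necessary.

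Fix $k\ge1$ and $d\ge10$. Draw $p\in[-1,1]^{k\times d}$ and $\theta\in[-1,1]^k$ uniformly and independently. Given these, records are i.i.d. Each has a uniform group $l\in[k]$ and one of two equally likely types:

- $(l,x)$, where $x\in\{\pm1\}^d$ has independent coordinates with means $p_{lj}$;
- $(l,j,y)$, where $j$ is uniform on $[d]$ and $y\in\{\pm1\}$ has mean $\theta_lp_{lj}$.

Call a learner on $n+1$ records *accurate* if it outputs $\hat\theta\in[-1,1]^k$ with $\mathbb E\|\hat\theta-\theta\|_2^2\le k/6$. This is half the risk of the zero estimator.

**Theorem 4 (DP alone does not permit retraining).**

**(i)** For $\varepsilon\in(0,1]$ and $n\ge1000k/\varepsilon$, there is an accurate $(\varepsilon,0)$-DP learner.

**(ii)** If any accurate learner has an $(\varepsilon',\delta)$-DP retraining release with error $\gamma$, then
$$
\gamma\ge\frac{k}{2(n+1)}-\frac{3n}{2k}\Big(\frac{e^{\varepsilon'}}{\sqrt d}+\delta\Big).
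$$

Take $n\asymp k/\varepsilon$ and $\delta=o(\varepsilon^2)$, and let $d\to\infty$. The error is then $\Omega(\varepsilon)$ for every fixed budget $\varepsilon'$, however large. Ignoring the added point already achieves error $\varepsilon$.

This obstruction relies on long records. To state a converse, call an algorithm $A$ with random seed $\omega$ *$\rho$-replicable* if $\mathbb P(A(S;\omega)=A(S';\omega))\ge1-\rho$ for independent i.i.d. samples $S,S'$ from any common distribution (Impagliazzo et al., 2022).

**Theorem 5 (General constructions).**

**(i) Exponential mechanism.** Let $M(D)$ have density proportional to $\exp\{-\varepsilon\sum_i\ell(\theta,Z_i)\}$ with respect to a fixed prior, where $0\le\ell\le1$. Then $K$ independent runs form a $(K\varepsilon,0)$-DP retraining release with error $\varepsilon^K$.

**(ii) Finite record spaces.** Let $\mathcal Z$ be finite, let $A$ be $\rho$-replicable on $m$ records, and let $\varepsilon',\eta,\gamma\in(0,1/2]$. There is a learner $M$ with an $(\varepsilon',0)$-DP retraining release of error $\gamma$ such that, for every distribution $P$,
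$$
\mathrm{TV}\big(M(P^n),A(P^m)\big)\le2\rho+\eta
\quad\text{whenever}\quad
n\ge\mathrm{poly}\big(m,\log|\mathcal Z|,1/\eta\big)\,\frac{\log(1/\gamma)}{\varepsilon'} .
$$

For tasks with finite output spaces, Bun et al. (2023) convert DP algorithms with small constant $\varepsilon$ and sufficiently small inverse-polynomial $\delta$ into replicable ones, with nearly quadratically many samples. Part (ii) therefore extends private retraining to all such tasks, at a cost polynomial in the original sample size and the record length.

## 5 Conclusion and Discussion

Composition overstates the privacy cost of full CP. For noisy-sum learners, retraining at all candidates can be implemented with two runs, and the resulting sets have nominal coverage without regularity assumptions. For full-batch learners under strong privacy, the factor $\sqrt2$ is optimal. For general DP learners, a first-order retraining error can be unavoidable.

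The method has costs. It publishes the training trajectories, and each disputed candidate needs $T$ evaluations of $g_t$ per run. Its coverage is marginal. When marginal coverage is the only goal, a small held-out set may be cheaper, and we have made no empirical comparison. The sharp price under subsampling and the best polynomial in Theorem 5(ii) remain open.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Fix one run. Let $\mathcal G_t$ be generated by all its variables through step $t$, and let $w_t$ be the $t$th factor of $W$.

**Step 1. Law of the weight.** The vector $v_t=(g_t,\sqrt{1-\|g_t\|_2^2})$ is a $\mathcal G_{t-1}$-measurable unit vector. The vector $(\xi_t,\xi_t')$ is standard normal and independent of $(\mathcal G_{t-1},S_t)$. Hence $A_t=\langle(\xi_t,\xi_t'),v_t\rangle$ is $N(0,1)$ and independent of $\mathcal G_{t-1}$.

**Step 2. Change of measure.** Multiplying the density of $(\xi_t,\xi_t')$ by $e^{A_t/\tau_t-1/(2\tau_t^2)}$ shifts its mean to $v_t/\tau_t$, and thus adds $g_t(z;O_{<t})$ to $O_t$. Multiplying by $w_t$ therefore adds this vector with probability $q_t$, independently of $S_t$. The result is the step-$t$ transition kernel $Q_t$ of $M(D+z)$.

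Set $\varphi_T=\varphi$ and $\varphi_{t-1}(o_{<t})=\int\varphi_t(o_{<t},o)\,Q_t(do\mid o_{<t})$. We have shown that
$$
\mathbb E[w_t\varphi_t(O_{\le t})\mid\mathcal G_{t-1}]=\varphi_{t-1}(O_{<t}).
$$
Conditioning backward from $t=T$ gives $\mathbb E[W\varphi(O)]=\varphi_0=\mathbb E\varphi(M(D+z))$. ∎

### A.2 Proof of Proposition 1

Let $Q$ be the quantile function of $W$, and put $F(u)=\int_0^uQ$. The Neyman–Pearson lemma gives $F(u)=f_{\rm pub}(1-u)$, so $c_K=\sup_{0<u\le1}u^K/F(u)$.

**Step 1. Bound the constant.** Hölder's inequality gives
$$
u=\int_0^uQ^{2/3}Q^{-2/3}\le F(u)^{2/3}B^{1/3}.
$$
Thus $F(u)\ge u^{3/2}B^{-1/2}$ and $c_K\le\sqrt B$. It also follows that $F(u)\ge u^K$ whenever $u^{K-3/2}\le B^{-1/2}$.

For the remaining $u$, put $x=K\log(1/u)$. Then
$$
K(1-u)\le x\le\frac{K\log B}{2K-3}\le2\log B .
$$
With $L=K/(1+2\log B)$, we get $1-u^K=1-e^{-x}\ge x/(1+x)\ge L(1-u)$. Consequently,
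$$
1-F(u)=\int_u^1Q\le L(1-u)+\mathbb E(W-L)_+\le1-u^K+\mathbb E(W-L)_+ .
$$
Since $u^K\ge B^{-2}$, this gives $F(u)/u^K\ge1-B^2\mathbb E(W-L)_+$, proving (i).

**Step 2. Cap the weight.** Since $\mathbb EW=1\le c_K$, there is $h\in(0,\infty]$ such that $V=\min(c_KW,h)$ has mean one. Its quantile function is $v=\min(c_KQ,h)$. Up to the point $u_0$ where the cap starts to apply, $\int_0^uv=c_KF(u)\ge u^K$. On $[u_0,1]$, the integral is affine and is at least the convex function $u^K$ at both endpoints. Hence
$$
\int_0^uv\ge u^K=\int_0^uKs^{K-1}\,ds\qquad(0\le u\le1),
$$
with equality at $u=1$.

**Step 3. Select a run.** We use the following form of Strassen's theorem (Strassen, 1965; Shaked and Shanthikumar, 2007, Section 3.A). Suppose two integrable laws have equal means, and the integral over $[0,u]$ of the first quantile function is at least that of the second for every $u$. Then they admit a coupling $(V,X)$ with $\mathbb E[X\mid V]=V$.

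By Step 2, we may take $X$ to have the law of $KU^{K-1}$, with $U$ uniform on $[0,1]$. Independently for each run, draw $X_k$ from this coupling given $V_k=\min(c_KW_k,h)$. Set $J=\arg\max_kX_k$. The $X_k$ are i.i.d. and continuous. Writing $X_k=KU_k^{K-1}$, the probability that run $k$ wins, given all its variables, is $U_k^{K-1}=X_k/K$. Therefore
$$
\mathbb P(J=k\mid\text{run }k,W_k)=V_k/K\le c_KW_k/K .\qquad∎
$$

### A.3 Proofs of Theorems 1 and 2

Publishing $(O_t,\xi_t)$ is equivalent to publishing $(S_t,\xi_t)$. Given the earlier outputs, $S_t$ is a subsampled Gaussian mechanism with the stated parameters, and $\xi_t$ is independent noise. Adaptive composition proves Theorem 1. In the full-batch case, the squared GDP parameter is $K\sum_t\{(1-\kappa)\sigma_t^2\}^{-1}=K\mu^2/(1-\kappa)$.

For Theorem 2, Proposition 1(ii) and Lemma 1 give
$$
\mathbb P(O^J\in E)\le\sum_{k=1}^K\frac{c_K}{K}\,\mathbb E\big[W_k\mathbf 1\{O^k\in E\}\big]=c_K\,\mathbb P(M(D+z)\in E).
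$$
Hence $\mathbb P(O^J\in E)-\mathbb P(M(D+z)\in E)\le1-1/c_K$ for every $E$. ∎

### A.4 Proof of Corollary 1

Run $M$ on all $n+1$ records. With probability at least $1-\beta$, every calibration noise is at most $\sigma_c\Phi^{-1}(1-\beta/N)$. On this event, each right endpoint, including the initial one, has at least $(1-\alpha_0)(n+1)$ scores at or below it. The expected fraction of scores above $\hat q$ is therefore at most $\alpha_0+\beta$. By exchangeability and permutation invariance, this expectation equals the probability that the score of $Z_{n+1}$ exceeds $\hat q$.

Now condition on $Z_1,\dots,Z_{n+1}$, and apply Theorem 2 with $z=Z_{n+1}$ and $E=\{s(z;\theta)>\hat q\}$. Averaging bounds the miscoverage by $c_K(\alpha_0+\beta)=\alpha$. For the size bound, apply Theorem 2 to $z=(x,y)$ and the complementary event, and integrate over $y$. ∎

### A.5 Proof of Theorem 3

In the full-batch case, $W$ has the law of $e^{\nu G-\nu^2/2}$, so $B=e^{3\nu^2}$. Part (i) follows from Theorems 1 and 2 and Proposition 1(i).

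For part (ii), put $\mu_1=\mu\sqrt\kappa$ and $\mu_2=\mu\sqrt{1-\kappa}$. By hypothesis, there is $h$ such that, for every small enough $\eta\in(0,1)$,
$$
p_0:=\Phi(\mu_1-h)-(K-1)\Phi(-h)-\gamma-(K+2)\eta>0 .
$$

**Step 1. The learner.** We will choose integers $m$, $r$ and $d$, in this order. The record space contains *candidates* $z_1,\dots,z_m$ and *targets* $x=(x_H)_{H\subseteq[m]}$, where $x_H\in\{\pm d^{-1/2}\}^d$.

The first step has $g_1(z_j)=e_j\in\mathbb R^m$, $g_1(x)=0$ and $\sigma_1=1/\mu_1$. Call $H=\{l:\mu_1O_{1,l}>h\}$ the *pattern* of the transcript. The second step has $g_2(x;O_1)=x_H$, $g_2(z_j;O_1)=0$ and $\sigma_2=1/\mu_2$. This learner has level $\mu$.

Let $R$ be a $\mu'$-GDP retraining release with error $\gamma$, and use it to generate one transcript for each candidate. Call $j$ *good for $x$* if its transcript satisfies
$$
j\in H,\qquad |H|\le m\{\Phi(-h)+\eta\},\qquad
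\langle\mu_2O_2,x_H\rangle\ge(1-\eta)r\mu_2,\qquad
\|\mu_2O_2\|_2\le(1+\eta)\sqrt d .
$$
Let $E_x$ be the event that the good candidates have at least $K$ distinct patterns.

**Step 2. The target is present.** Let $D_x$ consist of $r$ copies of $x$. Under $M(D_x+z_j)$, the first condition has probability $\Phi(\mu_1-h)$. The second fails with probability at most $\eta$ for large $m$, by the law of large numbers. Fix such an $m$.

Since $\mu_2O_2=r\mu_2x_H+G_2$, the third condition fails with probability at most $\eta$ for all large $r$. Given $r$, the same holds for the fourth for large $d$. Under $R(D_x)$, each candidate is thus good with probability at least $\Phi(\mu_1-h)-3\eta-\gamma$.

Outside $E_x$, the good candidates lie in a union of at most $K-1$ patterns, each of size at most $m\{\Phi(-h)+\eta\}$. Their expected fraction is therefore at most $(K-1)\{\Phi(-h)+\eta\}+\mathbb P_{D_x}(E_x)$. Hence $\mathbb P_{D_x}(E_x)\ge p_0$ for every $x$.

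**Step 3. The target is absent.** Run $R$ on the empty dataset, and draw $x$ uniformly and independently. Condition on the $m$ transcripts. The vectors $x_H$ for distinct patterns are independent. For a transcript satisfying the fourth condition, Hoeffding's inequality bounds the probability of the third by $e^{-r^2a^2/2}$, where $a=\mu_2(1-\eta)/(1+\eta)$. A union bound over $K$-tuples of candidates shows that some $x$ satisfies
$$
\mathbb P_\emptyset(E_x)\le u_r:=m^Ke^{-Kr^2a^2/2}.
$$

**Step 4. Group privacy.** The datasets $D_x$ and $\emptyset$ differ by $r$ records. For large $r$, it follows that
$$
r\mu'\ge\Phi^{-1}(p_0)-\Phi^{-1}(u_r).
$$
As $r\to\infty$ with $m$ and $p_0$ fixed, the right side is $(1+o(1))\,ra\sqrt K$. Since $\pi$ is a supremum over learners, $\mu\,\pi(\mu,\gamma)\ge a\sqrt K$. Letting $\eta\to0$ completes the proof. ∎

### A.6 Proof of Corollary 2

The inequalities $\mathbf 1\{w\ge L+1\}\le(w-L)_+\le w\mathbf 1\{w>L\}$ give
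$$
\Phi\Big(-\frac{\log(L+1)}\nu-\frac\nu2\Big)\le\delta_\nu(L)\le\Phi\Big(-\frac{\log L}\nu+\frac\nu2\Big).\tag{S1}
$$

**(i)** Take $K=2$ and $\kappa=10\mu^2\log(1/\gamma)$, so that $\nu^2=1/\{10\log(1/\gamma)\}\le1/25$. Then $e^{6\nu^2}\le2$ and $\log\{2/(1+6\nu^2)\}-\nu^2/2\ge0.45$. By (S1), the error bound in Theorem 3(i) is at most $2\Phi(-0.45/\nu)\le e^{-1/(10\nu^2)}=\gamma$.

**(ii)** Part (i) gives the upper bound. For the lower bound, take $K=2$ and $\kappa=\gamma/\mu\to0$. Then $\delta_{\mu\sqrt\kappa}(1)=2\Phi(\sqrt{\gamma\mu}/2)-1\asymp\sqrt{\gamma\mu}$, which eventually exceeds $\gamma$. Apply Theorem 3(ii).

**(iii)** By (S1), $\log\delta_\nu(L)\sim-(\log L)^2/(2\nu^2)$ as $L\to\infty$. Fix $\kappa$. The condition of Theorem 3(i) then holds for a choice of $K$ with $\log K\sim(\mu/\sqrt\kappa)\sqrt{2\log(1/\gamma)}$. The condition of Theorem 3(ii) holds for a choice with $\log K\sim\mu\sqrt\kappa\sqrt{2\log(1/\gamma)}$. Both bounds on $\log\pi$ have the form $\frac12\log K+O(1)$. Let $\gamma\to0$ and then $\kappa\to1$. ∎

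### A.7 Proof of Theorem 4

**Step 1. An accurate private learner.** Put $m=\lceil200/\varepsilon\rceil$. For each group and type, assign the records uniformly to $m$ distinct slots, discarding any surplus at random. Pair corresponding slots of the two types. Let $S_l$ be the sum of $x_jy$ over the complete pairs in group $l$. Add Laplace noise of scale $2/\varepsilon$, multiply by $3/m$, and clip to $[-1,1]$.

The assignments for adjacent datasets can be coupled to differ in at most one slot. If a slot is empty, the new record fills a random empty slot. Otherwise it replaces a random slot with the usual reservoir-sampling probability. One $S_l$ changes by at most 2, so the learner is $(\varepsilon,0)$-DP.

When all slots of a group are filled, its products are i.i.d. given $(p,\theta)$, with mean $\theta_ld^{-1}\sum_jp_{lj}^2$. Since $\mathbb E\theta_l^2=1/3$ and $\mathrm{Var}(3p_{lj}^2)=4/5$, the mean squared error is at most
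$$
\frac9m+\frac{72}{\varepsilon^2m^2}+\frac4{15d}<0.08 .
$$
Each type count is binomial with mean at least $500/\varepsilon\ge2m$. By Chernoff's bound, the group has an empty slot with probability at most $2e^{-62}$. The squared error never exceeds 4, so (i) follows.

**Step 2. Retraining reveals $p$.** For $u$ uniform on $[-1,1]$ and a polynomial $H$, integration by parts gives
$$
\mathbb E[uH(u)]=\tfrac12\mathbb E[(1-u^2)H'(u)].\tag{S2}
$$
The conditional expectations to which we apply it are polynomials in $(p,\theta)$, because the record space is finite.

Accuracy and the inequality $(\hat\theta_l-\theta_l)^2\ge\theta_l^2-2\theta_l\hat\theta_l$ imply $k^{-1}\sum_l\mathbb E[\theta_l\hat\theta_l]\ge1/12$. Put
$$
\Delta_{lj}=\tfrac12\big\{\hat\theta_l(D_n+(l,j,1))-\hat\theta_l(D_n+(l,j,-1))\big\}.
$$
The record $(l,j,y)$ has probability $(1+y\theta_lp_{lj})/(4kd)$. The product rule and permutation invariance give
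$$
\frac{\partial}{\partial\theta_l}\mathbb E[\hat\theta_l\mid p,\theta]=\frac{n+1}{2kd}\sum_jp_{lj}\,\mathbb E[\Delta_{lj}\mid p,\theta].
$$
Applying (S2) to $\theta_l$ yields
$$
\frac{k}{3(n+1)}\le\frac1{kd}\sum_{l,j}\mathbb E\big[(1-\theta_l^2)p_{lj}\Delta_{lj}\big].
$$
Let $v_{lj}\in[-1,1]$ be the version of $\Delta_{lj}$ computed from the release $R(D_n)$. Their conditional means differ by at most $2\gamma$, and $\mathbb E[(1-\theta_l^2)|p_{lj}|]=1/3$. Therefore
$$
\gamma\ge\frac{k}{2(n+1)}-\frac32\Gamma,\qquad
\Gamma=\frac1{kd}\sum_{l,j}\mathbb E\big[(1-\theta_l^2)p_{lj}v_{lj}\big].\tag{S3}
$$

**Step 3. Privacy bounds the correlation.** We use a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). With $P_{p,\theta}$ the law of one record, define
$$
\psi_{lj}(z)=(1-\theta_l^2)(1-p_{lj}^2)\,\partial_{p_{lj}}\log P_{p,\theta}(z).
$$
Applying (S2) to $p_{lj}$ gives $\Gamma=(2kd)^{-1}\sum_{i=1}^n\mathbb E\langle v,\psi(Z_i)\rangle$.

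For $z=(l,x)$, only row $l$ of $\psi$ is nonzero, with entries $(1-\theta_l^2)(x_j-p_{lj})$. Given $(p,\theta,l)$, these are independent and centered, with variances at most one. For $z=(l,j,y)$, only one entry is nonzero, and its absolute value is at most $(1-p_{lj}^2)/(1-|p_{lj}|)\le2$.

Thus $|\langle v,\psi(z)\rangle|\le2d$ always. If $v'$ is computed from $D_n$ with $Z_i$ deleted, it is conditionally independent of $Z_i$, so
$$
\mathbb E|\langle v',\psi(Z_i)\rangle|\le\tfrac12\sqrt d+1\le\sqrt d .
$$
Apply $(\varepsilon',\delta)$-DP conditionally on $(p,\theta,D_n)$, and integrate the tail probabilities over $[0,2d]$. This gives $\mathbb E|\langle v,\psi(Z_i)\rangle|\le e^{\varepsilon'}\sqrt d+2d\delta$. Hence $\Gamma\le(n/k)(e^{\varepsilon'}/\sqrt d+\delta)$, and (S3) proves (ii). ∎

### A.8 Proof of Theorem 5

**Step 1. Exponential mechanism.** The density of $M(D+z)$ relative to $M(D)$ is $e^{-\varepsilon\ell(\theta,z)}$ divided by its mean. It lies in $[e^{-\varepsilon},e^\varepsilon]$, so $K$ runs are $(K\varepsilon,0)$-DP.

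Given $z$, accept run $k$ with probability $e^{-\varepsilon\ell(\theta_k,z)}$. Return the first accepted run, or run 1 if none is accepted. Conditional on an acceptance, the output has law $M(D+z)$. No acceptance occurs with probability at most $(1-e^{-\varepsilon})^K\le\varepsilon^K$. This proves (i).

**Step 2. Finitely many tests.** For (ii), draw and publish the seed $\omega$, and put $a=\eta/(2m)$. Let $\mathcal F$ contain the nonzero functions
$$
z\mapsto\pm\mathbf 1\{A(z_1,\dots,z_{i-1},z,z_{i+1},\dots,z_m;\omega)=\theta\}.
$$
Each choice of $i$ and of the other records permits at most $|\mathcal Z|$ values of $\theta$, so $|\mathcal F|\le2m|\mathcal Z|^m$. Suppose a distribution $Q$ satisfies $P\varphi-Q\varphi\le a$ for all $\varphi\in\mathcal F$. Replacing one coordinate at a time gives
$$
|P^m(A=\theta)-Q^m(A=\theta)|\le\eta/2\qquad\text{for every }\theta.\tag{S4}
$$

**Step 3. An additive loss that enforces the tests.** We use the multiplicative-weights potential (Hardt and Rothblum, 2010) in the penalized form suggested by Błasiok et al. (2024). Put $T=\lceil4\log|\mathcal Z|/a^2\rceil+2$. For a list $\lambda=(\varphi_1,\dots,\varphi_t)$ from $\mathcal F$ with $t\le T$, let
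$$
Q_\lambda(z)\propto\exp\Big\{a\sum_{s\le t}\varphi_s(z)\Big\},\qquad L(\lambda,z)=-\log Q_\lambda(z)+ta^2/4 .
$$
Then $0\le L\le\Lambda:=\log|\mathcal Z|+2aT+Ta^2/4$.

Suppose the population loss of $\lambda$ is within $a^2/4$ of the minimum. Comparison with the empty list gives $t\le4\log|\mathcal Z|/a^2+1<T$. If $P\varphi-Q_\lambda\varphi>a$ for some $\varphi\in\mathcal F$, then by Hoeffding's lemma, appending $\varphi$ changes the population loss by
$$
-aP\varphi+\log Q_\lambda e^{a\varphi}+\frac{a^2}4
\le-a(P\varphi-Q_\lambda\varphi)+\frac{3a^2}4<-\frac{a^2}4 .
$$
This is a contradiction, so $Q_\lambda$ satisfies (S4).

**Step 4. The learner.** Put $K=\lceil\log_2(1/\gamma)\rceil$ and $\varepsilon=\varepsilon'/K$. Sample $\lambda$ by the mechanism in (i), with loss $L/\Lambda$ and the uniform prior on lists. Output $A(\widetilde S;\omega)$ with $\widetilde S\sim Q_\lambda^m$. By (i) and post-processing, this learner has an $(\varepsilon',0)$-DP retraining release with error $2^{-K}\le\gamma$.

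There are at most $(|\mathcal F|+1)^T$ lists. Put $H=T\log(|\mathcal F|+1)+\log(8/\eta)$. By Hoeffding's inequality, all empirical losses are within $\Lambda\sqrt{H/(2n)}$ of their means, except with probability $\eta/4$. By a union bound on the sampling weights, the selected list has excess empirical loss at most $\Lambda H/(\varepsilon n)$, except with probability $\eta/4$. Its excess population loss is therefore at most
$$
\Lambda\Big\{\sqrt{2H/n}+H/(\varepsilon n)\Big\}
$$
with probability at least $1-\eta/2$. This is at most $a^2/4$ for $n$ as in the theorem.

Finally, let $\theta_\omega$ be a most likely value of $A(S;\omega)$ for $S\sim P^m$. Its probability is at least the collision probability, so replicability gives $\mathbb P(A(S;\omega)=\theta_\omega)\ge1-\rho$. By (S4), our learner outputs $\theta_\omega$ with probability at least $1-\rho-\eta$. The two outputs agree with probability at least $1-2\rho-\eta$, which proves (ii). ∎
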